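# Resilient Control under Denial-of-Service: A Kraft Inequality for Transmission Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear processes whose state measurements cross a network under Denial-of-Service (DoS) of limited frequency and duration. With transmission period $\Delta$, predictor-based control is known to tolerate attacks of average dwell time $\tau_D$ and duty cycle $1/T$ if $1/T+\Delta/\tau_D<1$, whatever the attacker's burst allowances. We ask what this bound means when $\Delta$ is only the *average* period of a schedule fixed in advance.

If attempts may be arbitrarily close together, the bound does not limit stability: one public schedule of arbitrarily low average rate tolerates every $\tau_D>0$ and $T>1$. Instead, the bound decides exactly when outages can be kept linear in the burst allowances. Where it fails, we characterize all achievable growth rates of the outage and, for exponentially unstable processes, of the disturbance gain. For large allowances $b$, a gain $\exp(b\log^{1+\varepsilon}b)$ is achievable, whereas $\exp(Cb\log b)$ is not, for any controller. Strictly beyond the bound, we obtain a Kraft-type inequality with its exact constant.

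## I. Introduction

A feedback loop closed over a wireless network can be opened by anyone able to jam the channel. The simplest defense is to transmit more often. Transmissions cost energy and bandwidth, however, so one would like to know how much protection a given amount of traffic can buy.

De Persis and Tesi [2] describe a DoS attacker by two long-run parameters, $\tau_D$ and $T$, and two burst allowances, $\eta$ and $\kappa$. Feng and Tesi [1] show that a predictor with state resetting, fed every $\Delta$ time units, is stabilizing for all $\eta$ and $\kappa$ whenever

$$\Lambda:=\frac1T+\frac{\Delta}{\tau_D}<1. \tag{1}$$

They identify (1) as the best possible bound for their periodic policy. It has since served as the benchmark for remote architectures [3] and for channels of limited bit rate [4].

Two later approaches relax the setting. In [5], attempt times are random and hidden from the attacker. This gives almost sure consensus without a frequency constraint, but no sure bound on the time between successes. In [6], the attack is observed, and the sampling period is shortened until an estimated version of (1) holds. The cost of randomized communication against a jammer of unknown budget has also been studied in distributed computing [7].

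We allow no secrecy, no observation of the attack and no additional traffic. Only the placement of the attempts is free. Is (1) then a limit on what the traffic can achieve, or an artifact of spacing it evenly? For stability it turns out to be an artifact. For the growth of the outage with $\eta$ and $\kappa$ it is an exact threshold, and we determine what can be guaranteed on its far side.

Our schedules interleave bursts of geometrically increasing size, an idea familiar from universal restart strategies [8]. A summability obstruction caused by an unknown parameter appears in [9] for collaborative search. Our main work is the converse for arbitrary schedules, in which one attempt may serve against attackers of all sizes. It uses Cruz's notion of burstiness [10] and the rounding method of Bárány and Grinberg [11].

Section II gives the framework and summarizes the contribution. Section III contains the results and their proofs. Section IV gives an example, and Section V concludes.

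### A. Notation

We write $r^+=\max\{r,0\}$ and $1/\infty=0$. The Lebesgue measure of a set $I$ is $|I|$, norms are Euclidean, and a prime denotes transposition. A *window* is a nonempty bounded open interval contained in $(0,\infty)$. A unit of time is fixed throughout.

## II. The framework

### A. Process dynamics and network

The process is

$$\dot x=Ax+Bu+d,\qquad y=x+v,\qquad x(0)=x_0, \tag{2}$$

where $(A,B)$ is stabilizable and $w=[d'\ v']'$ is bounded and measurable. Let $a$ be the largest real part of an eigenvalue of $A$.

Samples of $y$ are sent according to a *schedule* $0=t_0<t_1<\cdots$, with $t_k\to\infty$. The schedule is fixed in advance and known to the attacker. Its gaps are $g_k=t_k-t_{k-1}$, $k\ge1$. It *meets the budget* $\Delta>0$ if

$$\limsup_{k\to\infty}\,t_k/k\ge\Delta. \tag{3}$$

Our impossibility results need only (3). Every schedule we construct satisfies the stronger condition $t_k\ge k\Delta$, so it has never sent more packets than the periodic one. The successful attempts are denoted by $z_0<z_1<\cdots$.

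### B. Control objective

A controller is any deterministic causal map from the received, time-stamped samples to a locally integrable input $u$. As in [1], the loop is *stable* if its signals are bounded for every $x_0$ and bounded $w$, and tend to zero when $w$ does. We seek a schedule and a controller that ensure stability and keep the state small, without knowledge of the attacker's burst allowances.

### C. Assumptions: time-constrained DoS

A DoS signal is a finite or infinite sequence of disjoint sets $H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$, with $h_n,\tau_n\ge0$. An attempt fails exactly when it lies in some $H_n$. Let $n(\tau,t)$ count the $h_n$ in $[\tau,t)$, and let $\Xi(\tau,t)=[\tau,t]\cap\bigcup_nH_n$.

**Assumption 1** (DoS frequency). For all $t\ge\tau\ge0$, $\ n(\tau,t)\le\eta+(t-\tau)/\tau_D$.

**Assumption 2** (DoS duration). For all $t\ge\tau\ge0$, $\ |\Xi(\tau,t)|\le\kappa+(t-\tau)/T$.

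Here $\eta,\kappa\ge0$, $0<\tau_D<\infty$ and $1<T<\infty$. Unlike [1], we do not require $\tau_D>\Delta$. We put $\alpha=1-1/T$.

For given $\tau_D$ and $T$, let $\mathcal D(\eta,\kappa)$ be the class of signals satisfying both assumptions. A signal *blocks* a set if every attempt in that set fails. The *outage* of a schedule is

$$G(\eta,\kappa)=\sup\{|J|:\ J\text{ is a window blocked by a signal in }\mathcal D(\eta,\kappa)\}.$$

It is nondecreasing in both arguments, is at least $\sup_kg_k$, and bounds $z_0$ and all $z_{m+1}-z_m$.

The *gain* $\gamma(\eta,\kappa)$ of a schedule and a controller is the supremum of $\|x(t)\|$ over $t\ge0$, $\|x_0\|\le1$, $\|w\|_\infty\le1$ and all signals in $\mathcal D(\eta,\kappa)$.

### D. Previous work and paper contribution

Fix $K$ such that $\Phi=A+BK$ is Hurwitz. The analog controller of [1] is

$$\dot{\hat x}=A\hat x+Bu\quad(t\ne z_m),\qquad \hat x(z_m)=y(z_m),\qquad u=K\hat x, \tag{4}$$

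with $\hat x(0)=0$ if $z_0>0$.

**Theorem 1** ([1, Lemma 1 and Theorem 2]). *Let $t_k=k\Delta$ and $\Lambda<1$. Then, for all $\eta$ and $\kappa$, the controller (4) is stabilizing and*

$$G(\eta,\kappa)\le\Delta+\frac{\kappa+\eta\Delta}{1-\Lambda}.$$

We treat the remaining region $\Lambda\ge1$, for all schedules meeting the budget. Stability is still possible there (Theorems 2 and 5), but a linear outage bound is not. In fact, for $\Lambda>1$ and large $\kappa$, Theorem 3 gives

$$\sup_{\text{schedules}}\ \int_6^\infty\frac{d\eta}{G(\eta,\kappa)}=\frac{1-1/T}{\Delta},$$

whereas the integral diverges for the schedule of Theorem 1. Theorem 5 shows that integrability in each variable is the only restriction on the growth of $G$. Theorem 4 finds a second exact threshold when $\eta$ is known to the designer. Theorem 6 covers attempts confined to a digital clock.

## III. Main results

### A. Key lemmas

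A *burst* of size $M$ and spacing $\delta$ is a set of attempts $s,s+\delta,\dots,s+W$, where $W=(M-1)\delta$. The first lemma is a local form of the counting argument in [1].

**Lemma 1.** *If a signal in $\mathcal D(\eta,\kappa)$ blocks such a burst, then*

$$|\Xi(s,s+W)|\ge W(1-\delta/\tau_D)-\eta\delta. \tag{5}$$

*Consequently, the burst cannot be blocked if*

$$(M-1)(\alpha-\delta/\tau_D)>\eta+\kappa/\delta. \tag{6}$$

*Proof.* For $1\le i<M$, the right endpoint of $(s+(i-1)\delta,s+i\delta]$ lies in some $H_n$. Hence this interval either contains $h_n$ or is contained in $H_n$. By Assumption 1, applied on $[s,s+W+\epsilon)$ with $\epsilon\downarrow0$, the first case occurs at most $\eta+W/\tau_D$ times. This proves (5). Together with Assumption 2, (5) contradicts (6). ∎

Define the *train*

$$\mathcal B(M,\delta,P)=\{mP+i\delta:\ m\ge1,\ 0\le i<M\},$$

where $m$ and $i$ are integers. It has at most $tM/P$ points in $[0,t]$, and every window longer than $P+M\delta$ contains one of its bursts. Two facts follow.

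- **(T1)** If $\sum_jM_j/P_j\le1/\Delta$, then $\{0\}\cup\bigcup_j\mathcal B(M_j,\delta_j,P_j)$ is a schedule with $t_k\ge k\Delta$.
- **(T2)** If a schedule contains $\mathcal B(M,\delta,P)$ and (6) holds, then $G(\eta,\kappa)\le P+M\delta$.

We now turn to arbitrary schedules. Attach a weight $\mu_k\ge0$ to each $t_k$, $k\ge1$, and write $\mu(I)=\sum_{t_k\in I}\mu_k$. For $c>0$, the *excess* of a window $J$ is

$$E_{\mu,c}(J)=\max_{p\le q,\ [t_p,t_q]\subset J}\big(\mu([t_p,t_q])-c(t_q-t_p)\big)^+,$$

with value zero if $J$ contains no attempt. Thus $\mu(I\cap J)\le E_{\mu,c}(J)+c|I|$ for every interval $I$. For $b\ge0$, put

$$\Gamma_{\mu,c}(b)=\sup\{|J|:E_{\mu,c}(J)\le b\},\qquad \rho(\mu)=\liminf_{|J|\to\infty}\frac{\mu(J)}{|J|},$$

where $J$ ranges over all windows. The next lemma limits how often weights of low density can produce excesses of every size.

**Lemma 2.** *If $\rho(\mu)\le c$, then*

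$$\int_0^\infty\frac{db}{\Gamma_{\mu,c}(b)}\le\rho(\mu).$$

*Proof.* We drop the subscripts. The function $\Gamma$ is nondecreasing and at least $g_1$, so $S(b_0)=\int_0^{b_0}db/\Gamma(b)$ is finite and continuous in $b_0$. Fix $b_0$ with $S(b_0)\le c$, and define

$$U(L)=\int_0^{b_0}\Big(\frac{L}{\Gamma(b)}-1\Big)^+db.$$

We prove that $\mu(J)\ge U(|J|)$ for every window $J$, by induction on the number of attempts in $J$.

If $E(J)=0$, then $|J|\le\Gamma(0)$ and $U(|J|)=0$. This includes the base case. Otherwise, let $I=[t_p,t_q]$ attain $E(J)$. Removing $I$ from $J$ leaves two windows $J_1,J_2$, each with fewer attempts than $J$. For $b\ge E(J)$ we have $|J|\le\Gamma(b)$, so the integrand of $U(|J|)$ vanishes. For $b<E(J)$ we use

$$\Big(\frac{|J|}{\Gamma(b)}-1\Big)^+\le\Big(\frac{|J_1|}{\Gamma(b)}-1\Big)^++\Big(\frac{|J_2|}{\Gamma(b)}-1\Big)^++1+\frac{|I|}{\Gamma(b)}.$$

Integration gives

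$$U(|J|)\le U(|J_1|)+U(|J_2|)+E(J)+c|I|.$$

Since $E(J)+c|I|=\mu(I)$, the induction hypothesis bounds the right side by $\mu(J)$. This completes the induction. In particular,

$$\mu(J)\ge S(b_0)|J|-b_0\quad\text{for every window }J. \tag{7}$$

Hence $S(b_0)\le c$ implies $S(b_0)\le\rho(\mu)$, and it remains to exclude $S(\infty)>c$.

In that case, choose $b_0$ with $S(b_0)=c$. There is $b_1>b_0$ with $\Gamma(b_1)<\infty$. Fix $L>\Gamma(b_1)$. Any window $J$ contains $m=\lfloor|J|/L\rfloor$ disjoint windows of length $L$, and each of these contains a closed interval $I$ with $\mu(I)>b_1+c|I|$. Removing these $m$ intervals leaves $m+1$ windows, to which (7) applies. Therefore

$$\mu(J)\ge c|J|+mb_1-(m+1)b_0.$$

This gives $\rho(\mu)\ge c+(b_1-b_0)/L>c$, a contradiction. ∎

To block the next attempt, the attacker can either jam through the gap or start a new DoS interval. The last lemma shows that these two actions may be mixed fractionally, at a bounded cost.

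**Lemma 3.** *Let $\ell>0$, and let $\xi_k\in[0,1]$ satisfy $\xi_k=0$ whenever $g_k>\ell$. Put $\mu_k=1-\xi_k$ and $\nu_k=\xi_kg_k$. If*

$$E_{\mu,1/\tau_D}(J)\le b_1,\qquad E_{\nu,1/T}(J)\le b_2,$$

*then $J$ is blocked by a signal in $\mathcal D(b_1+5,\,b_2+6\ell)$.*

*Proof.* We may assume that $J$ contains attempts, say $t_p,\dots,t_q$. We first round $\xi_p,\dots,\xi_q$ by the method of [11].

Start from $\zeta=\xi$. While at least three entries lie in $(0,1)$, take the three with the smallest indices. Move them along a nonzero direction that preserves both $\sum\zeta_k$ and $\sum\zeta_kg_k$, until one reaches $0$ or $1$. When at most two fractional entries remain, round them arbitrarily. Entries equal to $0$ or $1$ never move.

Consider a prefix $p,\dots,j$. As long as it has three or more fractional entries, all moves take place inside it and preserve its two sums. Afterwards at most two of its entries can change, and these have $g_k\le\ell$. The final errors in its two sums are thus at most $2$ and $2\ell$. Subtracting prefixes, we obtain for all $p\le i\le j\le q$

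$$\Big|\sum_{k=i}^j(\zeta_k-\xi_k)\Big|\le4,\qquad\Big|\sum_{k=i}^j(\zeta_k-\xi_k)g_k\Big|\le4\ell. \tag{8}$$

Jam the points $t_p,\dots,t_q$ and every gap $[t_{k-1},t_k]$ with $p<k\le q$ and $\zeta_k=1$. These gaps have length at most $\ell$. Extend each connected component slightly to the right into a half-open interval, keeping the components separated and adding total length at most $\ell$. The resulting signal blocks $J$.

Its intervals start only at $t_p$ and at attempts with $\zeta_k=0$. By (8),

$$n(\tau,t)\le1+4+\mu([\tau,t)\cap J)\le5+b_1+(t-\tau)/\tau_D.$$

With at most one exception, a jammed gap that overlaps $[\tau,t]$ has its right endpoint in $[\tau,t]$. Counting the exception, the extensions and the rounding error gives

$$|\Xi(\tau,t)|\le\ell+\ell+4\ell+\nu([\tau,t]\cap J)\le6\ell+b_2+(t-\tau)/T.\qquad∎$$

### B. Achievable outages

We first construct a schedule that uses none of the attacker's four parameters.

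**Theorem 2.** *Let $\Delta>0$, and let $f:[0,\infty)\to(0,\infty)$ be nondecreasing with $\int_0^\infty db/f(b)<\infty$. There is a schedule with $t_k\ge k\Delta$, depending only on $\Delta$ and $f$, such that for every $\tau_D>0$ and $T>1$ the outage $G$ is finite everywhere and*

$$G(b,b)=o(f(b))\qquad(b\to\infty).$$

*Proof.* By monotonicity of $f$, the numbers $\epsilon_j=2^j/f(2^{j-1})$ are summable. Choose positive integers $\omega_j\to\infty$ so slowly that $\sum_j\omega_j^3\epsilon_j<\infty$, and set

$$M_j=\omega_j^22^j,\qquad\delta_j=1/\omega_j,\qquad P_j=f(2^{j-1})/\omega_j.$$

Then $M_j/P_j=\omega_j^3\epsilon_j$. Choose $j_0$ with $\sum_{j\ge j_0}M_j/P_j\le1/\Delta$, and take the schedule (T1) formed by the trains with $j\ge j_0$.

Fix $\tau_D$ and $T$. For all large $j$,

$$(M_j-1)(\alpha-\delta_j/\tau_D)>2^j(1+\omega_j),$$

which is (6) with $\eta=\kappa=2^j$. For such $j$ and $2^{j-1}<b\le2^j$, (T2) yields

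$$G(b,b)\le P_j+M_j\delta_j\le(1/\omega_j+\omega_j\epsilon_j)f(b).$$

The factor in parentheses tends to zero. Finiteness for all $\eta,\kappa$ follows by monotonicity. ∎

**Remark 1.** Adding attempts never increases $G$. This schedule can therefore be superimposed on a periodic one at an arbitrarily small cost in average rate, and the guarantee of Theorem 1 is retained. The construction uses the fact that Assumptions 1 and 2 hold on every interval, so the attacker cannot save up without limit between bursts.

The integrability condition cannot be weakened once (1) fails.

**Theorem 3.**

*(i) Let $\Lambda>1$ and $\kappa\ge7\Delta/(\Lambda-1)$. Then, over all schedules meeting the budget,*

$$\sup\int_6^\infty\frac{d\eta}{G(\eta,\kappa)}=\frac{\alpha}{\Delta}. \tag{9}$$

*(ii) Let $\Lambda\ge1$. Every schedule meeting the budget satisfies, for all sufficiently large $s$,*

$$\int_s^\infty\frac{d\eta}{G(\eta,s)}+\int_s^\infty\frac{d\kappa}{G(s,\kappa)}<\infty. \tag{10}$$

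*Proof.* The proof has four steps.

*Step 1: the upper bound in (9).* Give every attempt the weight $\alpha$, and take $c=\alpha/\Delta$. Let $E$ and $\Gamma$ refer to these choices. By (3), the windows $(0,t_k)$ show that $\rho\le c$. Lemma 2 gives

$$\int_0^\infty\frac{db}{\Gamma(b)}\le\frac\alpha\Delta. \tag{11}$$

Put $\ell=\Delta/(\Lambda-1)$, so that $\alpha/\Delta+1/\ell=1/\tau_D$. Enlarge the schedule by all multiples of $\ell$, which makes every gap at most $\ell$. On the enlarged schedule take $\xi_k=1/T$, and define $\mu,\nu$ as in Lemma 3.

Suppose that $E(J)\le b$ for the original schedule. A closed interval $I\subset J$ contains at most $1+|I|/\ell$ new attempts. Hence

$$\mu(I)\le b+\frac{\alpha|I|}{\Delta}+1+\frac{|I|}{\ell}=b+1+\frac{|I|}{\tau_D},\qquad\nu(I)\le\frac{|I|+\ell}{T}.$$

By Lemma 3, a signal in $\mathcal D(b+6,7\ell)$ blocks $J$ for the enlarged schedule, and so for the original one. Thus $G(b+6,7\ell)\ge\Gamma(b)$, and (11) gives the upper bound.

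*Step 2: sharpness.* For the schedule $\{0\}\cup\mathcal B(M,\delta,M\Delta)$, (T2) gives

$$\int_6^\infty\frac{d\eta}{G(\eta,\kappa)}\ge\frac{(M-1)(\alpha-\delta/\tau_D)-\kappa/\delta-6}{M(\Delta+\delta)}. \tag{12}$$

Let $M\to\infty$ and then $\delta\to0$. This proves (i).

*Step 3: the first integral in (10).* If the gaps are unbounded, then $G\equiv\infty$ and (10) is trivial. From now on let $\ell=\sup_kg_k<\infty$. Since $\Lambda\ge1$ means $\alpha/\Delta\le1/\tau_D$, the argument of Step 1 applies with this $\ell$ and without enlarging the schedule. It shows that $\int_6^\infty d\eta/G(\eta,7\ell)\le\alpha/\Delta$.

*Step 4: the second integral in (10).* The sequence $D_q=\sup_{k\ge0}(t_{k+q}-t_k)$ is subadditive. By Fekete's lemma, $D_q/q$ converges to $\Delta_*=\inf_qD_q/q$. By (3) and $\Lambda\ge1$,

$$\Delta_*\ge\Delta\ge\alpha\tau_D.$$

Choose $m$ with $D_m/m\le\Delta_*+\tau_D/T$, and split the indices $k\ge1$ into consecutive blocks of size $m$. On a block with mean gap $\bar g$, set $\xi_k=(1-\bar g/\tau_D)^+$. Define $\mu,\nu$ as in Lemma 3.

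The $\mu$-weight of a block is at most $m$, and at most the sum of its gaps divided by $\tau_D$. Treating the two end blocks of any range $p,\dots,q$ separately, we get

$$E_{\mu,1/\tau_D}(J)\le2m\quad\text{for every window }J. \tag{13}$$

The $\nu$-weight of a block is $m\psi(\bar g)$, where $\psi(g)=g(1-g/\tau_D)^+$. We claim that

$$\psi(g)\le g/T+\alpha(\Delta_*-g)\qquad\text{for }0\le g\le\Delta_*+\tau_D/T. \tag{14}$$

For $g\le\tau_D$, this follows from $\alpha\tau_D\le\Delta_*$ and the identity

$$\psi(g)-g/T=\alpha(\alpha\tau_D-g)-(g-\alpha\tau_D)^2/\tau_D.$$

For $g>\tau_D$, the left side of (14) is zero and the right side is at least $(1-\alpha)\tau_D/T$. By the choice of $m$, (14) applies to the mean gap of every block.

For each $q$, choose $J=(t_k,t_{k+q})$ with $|J|\ge q\Delta_*-\ell$. Sum (14), multiplied by $m$, over the complete blocks in $k+1,\dots,k+q$. The remaining gaps have total length at most $2m\ell$, so

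$$\nu(J)\le2m\ell+\frac{|J|}T+\alpha\big(q\Delta_*-|J|+2m\ell\big)\le\frac{|J|}T+(4m+1)\ell.$$

Hence $\rho(\nu)\le1/T$. By (13) and Lemma 3, $G(2m+5,b+6\ell)\ge\Gamma_{\nu,1/T}(b)$. Lemma 2 now gives

$$\int_{6\ell}^\infty\frac{d\kappa}{G(2m+5,\kappa)}\le\frac1T.$$

By monotonicity, (10) holds for all $s\ge\max\{2m+5,7\ell\}$. ∎

**Remark 2.** By (9), the numbers $l_\eta=\log_2(\alpha G(\eta,\kappa)/\Delta)$, for integers $\eta\ge7$, satisfy $\sum_\eta2^{-l_\eta}\le1$. This is Kraft's inequality for the word lengths of a prefix code [12]. Attackers of different sizes thus compete for short outages as symbols compete for short codewords.

In Step 4, the allowance $\eta$ used by the attacker depends on the schedule. This cannot be avoided in general, because knowing $\eta$ moves the threshold. Define

$$\varphi(r)=\begin{cases}1-r,&0\le r\le1/2,\\ 1/(4r),&r\ge1/2.\end{cases}$$

**Theorem 4.** *Fix $\tau_D$, $T$, $\Delta$ and $\eta\ge6$. There is a schedule meeting the budget with $G(\eta,\kappa)=O(\kappa)$ as $\kappa\to\infty$ if and only if*

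$$1/T<\varphi(\Delta/\tau_D). \tag{15}$$

*If (15) fails, every schedule meeting the budget satisfies*

$$\int_{6\tau_D}^\infty\frac{d\kappa}{G(\eta,\kappa)}\le\varphi(\Delta/\tau_D).$$

*Proof.* Suppose that (15) fails. In Lemma 3 take $\ell=\tau_D$ and $\xi_k=(1-g_k/\tau_D)^+$. Then $\mu_k=\min\{1,g_k/\tau_D\}$, so $E_{\mu,1/\tau_D}\le1$ on every window. Hence $G(6,b+6\tau_D)\ge\Gamma_{\nu,1/T}(b)$.

The function $g\mapsto g\varphi(g/\tau_D)$ equals $\psi(g)$ up to $\tau_D/2$, and equals the maximum $\tau_D/4$ of $\psi$ afterwards. It is therefore a concave majorant of $\psi$. Since $\nu_k=\psi(g_k)$, Jensen's inequality gives

$$\nu((0,t_k))\le t_k\,\varphi\big(t_k/(k\tau_D)\big).$$

As $\varphi$ is continuous and decreasing, (3) implies $\rho(\nu)\le\varphi(\Delta/\tau_D)\le1/T$. Lemma 2 gives the integral bound, which excludes linear growth.

Now suppose that (15) holds. If $\Delta\le\tau_D/2$, then (15) is (1), and Theorem 1 applies. Otherwise (15) reads $\tau_D/4>\Delta/T$. Take the schedule $\{0\}\cup\mathcal B(M,\tau_D/2,M\Delta)$, whose bursts occupy disjoint intervals. By (5), blocking one burst takes jamming time at least $D=(M-1-2\eta)\tau_D/4$. Fix $M$ so large that $D>M\Delta/T$.

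If $q$ consecutive bursts are blocked, Assumption 2 gives $qD\le\kappa+qM\Delta/T$. A window $J$ contains at least $|J|/(M\Delta)-2$ complete bursts. Therefore

$$G(\eta,\kappa)\le M\Delta\Big(2+\frac{\kappa}{D-M\Delta/T}\Big).\qquad∎$$

For $T>2$, knowledge of $\eta$ thus replaces the line $\Lambda=1$ by the hyperbola $4\Delta=T\tau_D$. The pauses between bursts make the attacker forfeit part of its frequency budget.

### C. Analog predictor-based controller

We now pass from outages to closed-loop gains. Part (i) of the next lemma is essentially the argument of [1], which uses the schedule only through the time between successes.

**Lemma 4.** *Fix a schedule and a class $\mathcal D(\eta,\kappa)$.*

*(i) If $G<\infty$, the controller (4) is stabilizing. For each $\lambda>\max\{a,0\}$ it satisfies $\gamma\le Ce^{\lambda G}$, where $C$ depends only on $A,B,K,\lambda$.*

*(ii) If $a>0$, every controller satisfies $aG\le\log(1+2a\gamma)$.*

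*Proof.* (i) The error $e=\hat x-x$ obeys $\dot e=Ae-d$ between successes. Moreover $e(z_m)=v(z_m)$, and $e(0)=-x_0$ if $z_0>0$. The latest reset, or time zero, is never more than $G$ in the past. Since $\|e^{At}\|\le C_1e^{\lambda t}$, we get

$$\|e(t)\|\le C_1(1+1/\lambda)\,e^{\lambda G}\max\{\|x_0\|,\|w\|_\infty\}.$$

For the same reason, $e\to0$ if $w\to0$. Both claims follow from $\dot x=\Phi x+BKe+d$, because $\Phi$ is Hurwitz.

(ii) Fix a signal that blocks $J=(s,s+L)$. Compare two runs with $x_0=0$, $v=0$ and disturbances $\pm d$ supported in $J$, where $\|d\|_\infty\le1$. Before time $s+L$ the controller receives the same data in both runs, and so applies the same input. The states at time $s+L$ differ by $2\int_0^Le^{A\sigma}d(s+L-\sigma)\,d\sigma$. Projecting on a vector $p$ with $\|p\|\le1$ and maximizing over $d$ gives

$$\gamma\ge\int_0^L\|e^{A'\sigma}p\|\,d\sigma.$$

Apply this to the real and imaginary parts of a unit eigenvector of $A'$ whose eigenvalue has real part $a$. Adding the two inequalities yields $2\gamma\ge(e^{aL}-1)/a$. Now take the supremum over blocked windows. ∎

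**Theorem 5.**

*(i) With the schedule of Theorem 2, the controller (4) stabilizes (2) under Assumptions 1 and 2, for all $\eta,\kappa\ge0$, $\tau_D>0$ and $T>1$.*

*(ii) Let $a>0$ and $\Lambda\ge1$. Let $F:[0,\infty)^2\to(0,\infty)$ be nondecreasing in each argument. The following are equivalent:*

- *(a) Some schedule meeting the budget has $G\le F$ whenever $\eta$ and $\kappa$ are both sufficiently large.*
- *(b) Some schedule meeting the budget and some controller have $\gamma\le e^F$ whenever $\eta$ and $\kappa$ are both sufficiently large.*
- *(c) For some $s\ge0$,*
$$\int_s^\infty\frac{d\eta}{F(\eta,s)}+\int_s^\infty\frac{d\kappa}{F(s,\kappa)}<\infty.$$

*When they hold, (b) is achieved by (4), with any $K$ for which $\Phi$ is Hurwitz.*

*(iii) Let $a>0$, $\Lambda>1$ and $\kappa\ge7\Delta/(\Lambda-1)$. Over all controllers and all schedules meeting the budget,*

$$\sup\int_6^\infty\frac{d\eta}{\log\big(1+2a\gamma(\eta,\kappa)\big)}=\frac{1-1/T}{a\Delta}.$$

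*Proof.* Part (i) follows from Theorem 2 and Lemma 4(i).

For (ii), assume (c) and apply Theorem 2 to $f(b)=\min\{F(b,s),F(s,b)\}$. This function has an integrable reciprocal and hence tends to infinity. Let $\eta,\kappa\ge s$ and $b=\max\{\eta,\kappa\}$. Then

$$f(b)\le F(\eta,\kappa),\qquad G(\eta,\kappa)\le G(b,b)=o(f(b)).$$

This gives (a). For the controller (4), $\log\gamma\le\log C+\lambda G=o(f(b))$, which gives (b).

Conversely, (b) and Lemma 4(ii) imply $aG\le F+\log(1+2a)$ for large $\eta,\kappa$. Since $F\ge F(0,0)>0$, each of (a) and (b) bounds $G$ by a constant multiple of $F$ for large $\eta,\kappa$. Then (c) follows from (10).

The upper bound in (iii) follows from (9) and Lemma 4(ii). For the lower bound, use (4) with the schedule of (12). Whenever (6) holds, Lemma 4(i) gives

$$\log(1+2a\gamma)\le\lambda M(\Delta+\delta)+\log(1+2aC).$$

Integrate as in (12), and let $M\to\infty$, $\delta\to0$ and $\lambda\downarrow a$, in this order. ∎

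**Remark 3.** Let $a>0$ and $b=2+\eta+\kappa$. By Theorems 1 and 5 and Lemma 4, a gain $e^{O(b)}$ is achievable within the budget exactly when (1) holds. When (1) fails, $\exp(b\log^{1+\varepsilon}b)$ is achievable for large $\eta,\kappa$ and every $\varepsilon>0$, but $\exp(Cb\log b)$ is achievable for no $C$.

**Remark 4.** The converse results need the schedule to be fixed in advance. Suppose that acknowledgments are immediate and reliable, and that $1/T+\delta/\tau_D<1$. The sensor can retry every $\delta$ until it succeeds and, if this took $M$ attempts, pause for $M\Delta$. This policy satisfies (3), and by Lemma 1 its outage is linear in $\eta$ and $\kappa$. The superlinear growth is therefore the cost of transmitting without feedback.

### D. Digital predictor-based controller

The gaps in Theorem 2 are not bounded away from zero. We now confine the attempts to a clock of period $\delta$.

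Put $A_\delta=e^{A\delta}$ and $B_\delta=\int_0^\delta e^{A\sigma}B\,d\sigma$. The digital controller of [1] holds the input $u_q=K\hat x_q$ on $[q\delta,(q+1)\delta)$. If a sample arrives at $q\delta$, then $\hat x_q=y(q\delta)$. Otherwise $\hat x_q=A_\delta\hat x_{q-1}+B_\delta u_{q-1}$, or $\hat x_0=0$ when $q=0$. The matrix $A_\delta+B_\delta K=I+\delta\Phi+O(\delta^2)$ is Schur stable for small $\delta$.

**Theorem 6.**

*(i) Let $A_\delta+B_\delta K$ be Schur stable, and let $\Delta,f$ be as in Theorem 2. There is a schedule of multiples of $\delta$, with $t_k\ge k\Delta$, that has the following property. Whenever*

$$1/T+\delta/\tau_D<1, \tag{16}$$

*the digital controller is stabilizing for all $\eta,\kappa$, and both $G(b,b)$ and $\log\gamma(b,b)$ are $o(f(b))$.*

*(ii) If (16) fails, every schedule whose gaps are at least $\delta$ has $G(6,\kappa)=\infty$ for some $\kappa$.*

*Proof.* (i) In the proof of Theorem 2, take $\delta_j=\delta$ and round each $P_j$ up to a multiple of $\delta$. The hypothesis of (T1) is preserved. By (16), inequality (6) still holds with $\eta=\kappa=2^j$ for large $j$. Also $M_j\delta=\delta\omega_j^2\epsilon_jf(2^{j-1})=o(f(2^{j-1}))$. Hence $G$ is finite and $G(b,b)=o(f(b))$.

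Let $x_q=x(q\delta)$, $e_q=\hat x_q-x_q$ and $d_q=\int_0^\delta e^{A(\delta-\sigma)}d(q\delta+\sigma)\,d\sigma$. At a success $e_q=v(q\delta)$, and otherwise $e_q=A_\delta e_{q-1}-d_{q-1}$, or $e_0=-x_0$. Thus $e_q$ obeys the estimates in the proof of Lemma 4(i). Moreover,

$$x_{q+1}=(A_\delta+B_\delta K)x_q+B_\delta Ke_q+d_q.$$

Between clock instants, $\|x\|$ is at most a constant times the sum of $\|x_q\|$, $\|e_q\|$ and the supremum of $\|d\|$ over that clock interval. Stability and the bound $\gamma\le Ce^{\lambda G}$ follow.

(ii) We may assume that $\ell=\sup_kg_k<\infty$. Take $\xi_k=1/T$ in Lemma 3. Since $\delta\ge\alpha\tau_D$, every closed interval $I$ satisfies

$$\mu(I)\le\alpha(1+|I|/\delta)\le1+|I|/\tau_D,\qquad\nu(I)\le(|I|+\ell)/T.$$

Every window can therefore be blocked by a signal in $\mathcal D(6,7\ell)$. ∎

The bound of [1] thus has two separate meanings, which coincide for periodic transmission. Evaluated at the minimum spacing $\delta$, it decides whether the outage can be finite for all allowances. Evaluated at the average spacing $\Delta$, it decides whether the outage can be linear in them.

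## IV. Example

Let $\Delta=10$ ms, $\delta=1$ ms, $\tau_D=5$ ms and $T=2$, so that $\Lambda=2.5$. Pulses with $\eta=1$ and $\kappa=0$ block the periodic schedule forever. Consider instead

$$\{0\}\cup\bigcup_{j\ge1}\mathcal B\big(2^j,\ \delta,\ j(j+1)2^j\Delta\big).$$

This schedule lies on the clock grid, and it satisfies $t_k\ge k\Delta$ because $\sum_j1/(j(j+1))=1$. Here $\alpha-\delta/\tau_D=0.3$, so (T2) gives

$$G(\eta,\kappa)\le2^j\big(j(j+1)\Delta+\delta\big)\quad\text{whenever}\quad0.3\,(2^j-1)>\eta+\kappa/\delta.$$

For $\eta=2$ and $\kappa=2$ ms we can take $j=4$, and no outage exceeds $3.216$ s. For allowances of size $b$ the bound is $O(b\log^2b)$. We have not optimized the constants.

In the other direction, (9) applies for $\kappa\ge47$ ms. If any schedule meeting the budget guarantees $G(\eta,\kappa)\le C\eta\Delta$ for $6\le\eta\le H$, then $C\ge2\log(H/6)$.

Finally, keep $\Delta=10$ ms and take $\tau_D=12.5$ ms and $1/T=0.3$. Then $\Lambda=1.1$, while $\varphi(\Delta/\tau_D)=0.3125>1/T$. For each given $\eta$, some schedule meeting the budget has an outage linear in $\kappa$, although none has an outage linear in both allowances.

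## V. Concluding remarks

For schedules fixed in advance under an average-rate budget, $1/T+\Delta/\tau_D<1$ is exactly the condition under which outages can be linear in the attacker's burst allowances. When it fails, stability survives if attempts can be spaced closely enough, and the achievable growth rates are those with integrable reciprocal in each allowance. For exponentially unstable processes, the same criterion governs the logarithm of the gain, and the predictor of Feng and Tesi attains every achievable growth rate.

These results assume full state measurements, an exact model and instantaneous packets. They do not identify the best schedule for a prescribed finite range of allowances. That problem remains open, as does the question of how much feedback to the sensor is needed to restore linear outages.
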